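# When Do Randomly Assigned First-Differences Identify Time-Varying Effects? An Exact Condition for Random-Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose outcomes are linear or polynomial in the treatments, with coefficients that vary across units and over time. Suppose also that treatment changes remain as good as random when units are weighted by $e^{-\sigma D_1}$, where $D_1$ is the baseline treatment. Random shocks added to a confounded fixed effect have this property. I show that average effects given the treatment path are identified if, for at least one $\sigma$, a weighted IV regression with functions of the first-differences as instruments has full rank. This condition only involves observed treatments. Under a moment condition, it is also necessary for identification to hold whatever the fixed effects. When it holds, average effects can be estimated at the parametric rate, if $D_1$ has exponential moments and the coefficients have fourth moments. In the linear model, I describe all the treatment distributions for which it fails, and give the analogous condition for the joint distribution of light-tailed effects.

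## 1 Introduction

A panel records a treatment and an outcome at two dates. Treatment changes are believed to be as good as random, while treatment levels are not. If $Y_t=Y_t(0)+S_tD_t$, with a slope $S_t$ specific to the unit and the date, then

$$\Delta Y=\Delta Y(0)+S_2\,\Delta D+\Delta S\times D_1. \tag{1}$$

Argañaraz, de Chaisemartin and Lei (2024), hereafter ACL, point out that the last term ends up in the residual of the first-difference (FD) regression of $\Delta Y$ on $\Delta D$. That regression can then weight one period's effect negatively, even with randomized treatment paths. Their remedy rests on another design, where $\Delta D$ is random given $D_1$. This leaves a basic question open. Is it the regression that fails, or do random first-differences contain too little information for any estimator to succeed?

To see the idea behind this paper's answer, suppose for now that $D_t=\theta+\varepsilon_t$. The fixed effect $\theta$ is arbitrarily related to $(\Delta Y(0),S_1,S_2)$. The shocks $(\varepsilon_1,\varepsilon_2)$ are independent of all those variables, and their joint distribution is unknown. Then $\Delta D$ is randomly assigned, yet both the FD regression and the regression controlling for $D_1$ can be biased.

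Now weight units by $e^{-\sigma D_1}=e^{-\sigma\theta}e^{-\sigma\varepsilon_1}$. Because the weight is a product, the shocks are still randomly assigned in the weighted population. With $E_\sigma$ the weighted expectation,

$$E_\sigma(\Delta Y|\Delta D)=\alpha(\sigma)+E_\sigma(S_2)\,\Delta D+E_\sigma(\Delta S)\,E_\sigma(D_1|\Delta D). \tag{2}$$

One design thus yields a continuum of instrumental-variable (IV) regressions, one per $\sigma$. I show that they decide the identification question.

1. **An exact condition.** Take any polynomial model with random coefficients, possibly with dynamic and anticipation effects. If one of these regressions has full rank, average effects given the whole treatment path are identified. If none has, and $D_1$ has enough moments, there is a distribution of the fixed effect under which two populations with different effects generate exactly the same data (Theorem 1).
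2. **The exceptions in model (1).** Suppose the treatments have finite variances and $\Delta D$ is unbounded in both directions. Then two periods identify both $E(S_1)$ and $E(S_2)$, unless $D_1$ is a multiple of $\Delta D$ plus an independent term. In that case, the FD coefficient is all that can be learned about them (Theorem 2).
3. **The distribution of effects.** The same condition, imposed at every polynomial degree, governs identification of the joint distribution of $(S_1,S_2)$ when the coefficients have exponential moments (Theorem 3). For nonnegative treatments, it holds generically with two dates, and it follows from a support condition with three (Theorem 4).
4. **Estimation.** One estimator of the average coefficients is asymptotically normal at the parametric rate whenever the rank condition holds, provided $D_1$ has exponential moments and the coefficients have fourth moments (Theorem 5).

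The formal assumption does not mention $\theta$. It requires that first-differences be as good as random under each of the weightings. This is stronger than ACL's Assumption 3, which only concerns the unweighted population, and I make no claim under that assumption alone. It is implied by each of the two strengthenings they consider, their Assumption 4 and their Equation (7).

### Related literature

Besides ACL, the closest paper is Huber (2026), whose Model B has the additive assignment above. Without dynamic effects, he shows that $\Delta D$ is a valid instrument in a levels equation, which yields an effect that is constant given covariates, or a weighted average of marginal effects. His general result on heterogeneous effects requires a random walk. He also shows that conditioning on the lagged treatment creates a collider bias. Here, the serial dependence of the shocks is unknown, lagged treatments may matter, and outcome levels may be related to the shocks.

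Several ingredients are known:

- IV recovers mean random coefficients when the first stage is homogeneous (Wooldridge, 1997; Heckman and Vytlacil, 1998).
- With constant coefficients, an included regressor can serve as an instrument through a nonlinear first stage (Tsyawo, 2021; Gao and Wang, 2023) or through heteroskedasticity (Lewbel, 2012). These correspond to the first two terms in an expansion of (2) around $\sigma=0$.
- Factoring transforms of independent sums is a classical tool in errors-in-variables models (Reiersøl, 1950; Ben-Moshe, D'Haultfœuille and Lewbel, 2017). Theorem 2 is in the spirit of Reiersøl's result.

To my knowledge, the family of weighted regressions with correlated random coefficients is new, as is the proof that its rank condition is necessary.

Other approaches rely on different restrictions. Graham and Powell (2012) and Arellano and Bonhomme (2012) limit how slopes vary over time. Florens et al. (2008), Masten and Torgovitsky (2016), and D'Haultfœuille, Hoderlein and Sasaki (2024) use control functions built from a scalar first-stage unobservable. Proxy methods use completeness conditions (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018), which are not needed here. Finally, recovering random coefficients' moments from powers of the outcome, as in Theorem 3, is standard: see Masten (2018), and Botosaru and Powell (2026) for exact support conditions in short panels.

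## 2 Set-up

**Panel.** For each of $G$ units, one observes $Y_1$, $Y_2$, and the treatment path $D=(D_t)_{t\in\mathcal T}$. The finite set $\mathcal T$ contains dates 1 and 2, and possibly earlier or later dates. Let $\mathbf 1$ be a vector of ones and let $\boldsymbol\Delta=D-D_1\mathbf 1$. Knowing $\boldsymbol\Delta$ amounts to knowing all the first-differences. With two dates, it amounts to knowing $\Delta D=D_2-D_1$.

**Assumption 1.** *Units are i.i.d., $\Delta D$ is not constant, and $E(e^{-cD_1})<\infty$ for some $c>0$.*

The last condition is automatic for a nonnegative treatment.

**Weighted populations.** Let $\bar c\le\infty$ be the supremum of such $c$, and let $I=(0,\bar c/2)$. For $\sigma\in I$, $P_\sigma$ is the population reweighted in proportion to $e^{-\sigma D_1}$, and $E_\sigma$ is its expectation. Let $\mathcal Q$ be the set of bounded measurable functions of $\boldsymbol\Delta$ with bounded support. I use two standard properties of Laplace transforms.

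- **(L1)** If $E(Z^2)<\infty$, then $E(ZD_1^ke^{-\sigma D_1})$ is real analytic on $I$ for every $k\geq 0$, and can be differentiated under the expectation. Integrability follows from the Cauchy–Schwarz inequality.
- **(L2)** If $E(q(\boldsymbol\Delta)Ze^{-\sigma D_1})$ exists and equals zero for all $q\in\mathcal Q$ and $\sigma\in I$, then $E(Z|D)=0$.

**Identification.** A parameter is identified if it takes the same value in all populations that satisfy the maintained assumptions and generate the observed distribution of $(Y_1,Y_2,D)$.

## 3 A rank condition on weighted IV regressions determines whether effects are identified.

**A polynomial causal model.** Let $Y_t(d)$ be the potential outcome under path $d$. Let $x(d)$ be a known vector of $J$ linearly independent polynomials of degree at most $p$, including the constant. Its span is assumed to be unchanged when the same number is added to all treatments.

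**Assumption 2.** *$Y_2(d)-Y_1(d)=U^\top x(d)$ for all $d$, where $U$ is a random vector with $E\|U\|^2<\infty$.*

The *linear model* is (1), where $x(D)=(1,\Delta D,D_1)^\top$ and $U=(\Delta Y(0),S_2,\Delta S)^\top$. Taking all monomials of degree at most $p$ allows for nonlinear, dynamic, and anticipation effects.

The derivative of $x$ in direction $\mathbf 1$ equals $Nx$ for some matrix $N$. Therefore

$$x(d+c\mathbf 1)=e^{cN}x(d),\qquad N^{p+1}=0. \tag{3}$$

In the linear model, the only nonzero entry of $N$ is $N_{31}=1$.

**Identifying assumption.**

**Assumption 3.** *For every $\sigma\in I$, $\boldsymbol\Delta$ is independent of $U$ under $P_\sigma$.*

Letting $\sigma\to0$ gives independence in the unweighted population. Since product weights preserve independence, Assumption 3 holds whenever

$$D=\theta\mathbf 1+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp(\theta,U). \tag{4}$$

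Randomly assigned paths correspond to $\theta=0$, and ACL's Equation (7) to $\theta=D_1$. One can also take $\theta$ to be the treatment at an unobserved initial date, after which all changes were randomly assigned. If those changes are serially correlated, $\Delta D$ will typically be correlated with $D_1$.

**A moment condition for each weighting.** Let $\bar U(\sigma)=E_\sigma(U)$, and let

$$b(\sigma)^\top=\sum_{k=0}^p\frac{(-1)^k}{k!}\bar U^{(k)}(\sigma)^\top N^k .$$

In the linear model, the last two entries of $b(\sigma)$ are $E_\sigma(S_2)$ and $E_\sigma(\Delta S)$.

**Lemma 1.** *If Assumptions 1–3 hold, then for all $\sigma\in I$ and $q\in\mathcal Q$,*

$$E\left[e^{-\sigma D_1}q(\boldsymbol\Delta)\left(\Delta Y-b(\sigma)^\top x(D)\right)\right]=0, \tag{5}$$

$$\bar U(\sigma)^\top=\sum_{k=0}^p\frac1{k!}b^{(k)}(\sigma)^\top N^k. \tag{6}$$

**Proof**

By Assumption 3,

$$E\left(qUe^{-\sigma D_1}\right)=\bar U(\sigma)E\left(qe^{-\sigma D_1}\right). \tag{7}$$

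Differentiating $k$ times,

$$\frac{E\left(qUD_1^ke^{-\sigma D_1}\right)}{k!}=\sum_{i+j=k}\frac{(-1)^i\bar U^{(i)}(\sigma)}{i!}\,\frac{E\left(qD_1^je^{-\sigma D_1}\right)}{j!}.$$

Transpose, multiply on the right by $N^k$, and sum over $k$. This gives

$$E\left[qe^{-\sigma D_1}(U-b(\sigma))^\top e^{D_1N}\right]=0.$$

Apply the $j$th coordinate of this equality to $q\,x_j(\boldsymbol\Delta)\in\mathcal Q$, and sum over $j$. As $x(D)=e^{D_1N}x(\boldsymbol\Delta)$ by (3), this proves (5). Equation (6) follows by substituting the definition of $b$, because $\sum_{i+j=k}(-1)^i/(i!j!)=0$ for $k\ge1$. **QED.**

**The rank condition.** For $q\in\mathcal Q^J$, let $M_q(\sigma)=E\left[e^{-\sigma D_1}q(\boldsymbol\Delta)x(D)^\top\right]$.

**Condition R.** *$M_q(\sigma)$ is invertible for some $\sigma\in I$ and some $q\in\mathcal Q^J$.*

A vector $v$ is orthogonal to every possible row of $M_q(\sigma)$ if and only if $E_\sigma(v^\top x(D)|\boldsymbol\Delta)=0$ almost surely. Thus, Condition R says that for some $\sigma$, only $v=0$ has this property.

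**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If Assumptions 2 and 3 and Condition R hold, $E(U|D)$ is identified.*
2. *Suppose Condition R fails and $E|D_1|^{2p}<\infty$. Then there are two populations satisfying Assumptions 1–3 and (4), with shocks $\varepsilon$ distributed as the given $D$, that have the same distribution of observables but different conditional means of $U$ given the treatment path.*

Point 2 relies on the following construction of a fixed effect that hides a nonzero coefficient vector.

**Lemma 2.** *Under the conditions of Point 2, let $\varepsilon$ be distributed as $D$. There are a random vector $\xi$ independent of $\varepsilon$, a scalar $\theta(\xi)$, and a bounded vector $m(\xi)$, such that $D^*=\theta\mathbf 1+\varepsilon$ satisfies Assumption 1 and*

$$E(m|D^*)^\top x(D^*)=0\ \text{ a.s.},\qquad P\left(E(m|D^*)\ne0\right)>0. \tag{8}$$

**Proof of Lemma 2**

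For $q\in\mathcal Q$, let $a_q(\sigma)=E[qe^{-\sigma\varepsilon_1}x(\varepsilon)]$, where $q$ is evaluated at the differences of $\varepsilon$. Let $r$ be the largest dimension, over $\sigma\in I$, of the span of $\{a_q(\sigma):q\in\mathcal Q\}$. As Condition R fails, $1\le r<J$. Choose $\sigma_0$, functions $q_1,\dots,q_r$, and $r$ coordinates on which $[a_{q_1}(\sigma_0),\dots,a_{q_r}(\sigma_0)]$ has a nonzero minor. Add any further coordinate, and let $\det_*$ denote the determinant of $r+1$ vectors restricted to these $r+1$ coordinates.

Let $\xi=(\xi^1,\dots,\xi^r)$ consist of independent copies of $\varepsilon$, and let $\theta=\sum_i\xi^i_1$. Define $n(\xi)\in\mathbb R^J$ by

$$n(\xi)^\top v=\prod_{i=1}^rq_i(\xi^i-\xi^i_1\mathbf 1)\times\det{}_*\left[e^{-\theta N}v,\,x(\xi^1),\dots,x(\xi^r)\right]\quad\text{for all }v.$$

The $q_i$ have bounded supports, so $\|n\|\le C\prod_i(1+|\xi_1^i|)^{2p}$ for a constant $C$. Hence $n$ is integrable.

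By (3), $e^{-\theta N}x(D^*)=x(\varepsilon)$. Moreover, $e^{-\sigma D_1^*}=e^{-\sigma\varepsilon_1}\prod_ie^{-\sigma\xi_1^i}$, and $D^*$ and $\varepsilon$ have the same differences. By independence and multilinearity, for all $q\in\mathcal Q$ and $\sigma\in I$,

$$E\left[qe^{-\sigma D^*_1}n^\top x(D^*)\right]=\det{}_*\left[a_q(\sigma),a_{q_1}(\sigma),\dots,a_{q_r}(\sigma)\right]=0.$$

The last equality follows from the definition of $r$. By (L2), $E(n|D^*)^\top x(D^*)=0$.

Next,

$$E\left[e^{-\sigma_0D_1^*}n^\top e^{D_1^*N}\right]=E\left[e^{-\sigma_0\theta}n^\top e^{\theta N}\right]E\left[e^{-\sigma_0\varepsilon_1}e^{\varepsilon_1N}\right].$$

The first factor is the linear form $v\mapsto\det_*[v,a_{q_1}(\sigma_0),\dots,a_{q_r}(\sigma_0)]$, which is nonzero by the choice of the minor. The second is a positive multiple of the identity plus a nilpotent matrix, so it is invertible. Therefore $E(n|D^*)$ is not almost surely zero.

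It remains to make $n$ bounded. Reweight the distribution of $\xi$ in proportion to $1+\|n\|$, and let $m=n/(1+\|n\|)$. This leaves $\varepsilon$ independent of $\xi$, with the same distribution. The new conditional mean of $m$ given $D^*$ is the old one of $n$ divided by a positive function, which proves (8). The polynomial bound on $n$ ensures that $E(e^{-c\theta})$ stays finite for $0<c<\bar c$. **QED.**

**Proof of Theorem 1**

*Point 1.* Take $q$ as in Condition R. By (L1), $\det M_q(\sigma)$ is analytic, so its zeros in $I$ are isolated. At all other points, (5) gives

$$b(\sigma)=M_q(\sigma)^{-1}E\left[e^{-\sigma D_1}q(\boldsymbol\Delta)\Delta Y\right]. \tag{9}$$

By continuity, $b$ is identified on $I$. By (6), so is $\bar U$. By (7), so is $E(qUe^{-\sigma D_1})$ for every $q\in\mathcal Q$ and $\sigma\in I$. By (L2), this determines $E(U|D)$.

*Point 2.* Take the variables in Lemma 2, and rescale $m$ so that $\sum_j|m_j|\le1$. Let $f$ be the density of $J$ independent standard logistic variables, and let $\varphi$ be its characteristic function. As $|\partial_jf|\le f$, for $s=\pm1$ the function

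$$f-s\,m(\xi)^\top\nabla f$$

is a density bounded by $2f$. Integrating by parts, its mean is $s\,m(\xi)$.

In population $s$, let the treatment path be $D^*$, and draw $U$ from this density given $(\xi,\varepsilon)$. Then (4) and Assumptions 1–3 hold. Subtract the same random variable from $Y_1(\cdot)$ and $Y_2(\cdot)$ so that the observed $Y_1$ is zero, which leaves $U$ unchanged. Integrating by parts again, for every real $t$,

$$E\left(e^{it\Delta Y}\middle|\xi,\varepsilon\right)=\varphi\left(t\,x(D^*)\right)\left(1+ist\,m^\top x(D^*)\right).$$

By (8), $E(e^{it\Delta Y}|D^*)=\varphi(t\,x(D^*))$ for both values of $s$. The two populations thus have the same observables. Yet $E(U|D^*)=s\,E(m|D^*)$ differs between them. **QED.**

**In what sense is Condition R necessary and sufficient?** Adding an independent $\theta$ to all treatments multiplies $M_q(\sigma)$ by the invertible matrix $E(e^{-\sigma\theta}e^{\theta N})^\top$. By analyticity, it is enough to check Condition R for small $\sigma$. Hence, under (4), it holds for the unobserved shocks if and only if it holds for the observed treatments.

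Theorem 1 therefore says the following. Given a distribution of shocks with $2p$ moments, $E(U|D)$ is identified whatever the fixed effects and potential outcomes if and only if Condition R holds. Point 2 concerns the full distribution of the data, so no other estimator can do better in this sense. It does not say that identification fails for every distribution of the fixed effects.

**What is identified.** As effects are identified given the whole path, one can average them in any way. In the linear model, one obtains $E(S_1)$, $E(S_2)$, and hence the bias of the FD regression. One also obtains $E(S_2D_2)$ when it exists, the average effect of the treatments actually received. None of this requires recovering the distribution of $\theta$ or $\varepsilon$.

## 4 When does the rank condition hold?

### 4.1 Average effects in the linear model

Let $L(\sigma|\boldsymbol\Delta)=E(e^{-\sigma D_1}|\boldsymbol\Delta)$. When they exist, let

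$$\lambda=\frac{cov(\Delta D,D_1)}{V(\Delta D)},\qquad\beta=\frac{cov(\Delta D,\Delta Y)}{V(\Delta D)}.$$

**Theorem 2.** *Consider the linear model under Assumptions 1–3.*

1. *Condition R fails if and only if there are functions $k_0$ and $k_1$ such that, almost surely,*
$$\log L(\sigma|\boldsymbol\Delta)=k_0(\sigma)+k_1(\sigma)\Delta D\quad\text{for all }\sigma\in I. \tag{10}$$
2. *Suppose $D_1$ and $D_2$ have finite variances. Suppose also that either (a) $\Delta D$ is unbounded above and below, or (b) $D_1$ is bounded and $\Delta D$ is not concentrated on an arithmetic progression. If $D_1-\lambda\Delta D$ is not independent of $\boldsymbol\Delta$, then $E(S_1|D)$ and $E(S_2|D)$ are identified. If it is independent, the identified set of $(E(S_1),E(S_2))$ is the line*
$$\{(s_1,s_2):(1+\lambda)s_2-\lambda s_1=\beta\}.$$

**Proof**

*Point 1.* As $\Delta D$ is not constant, Condition R fails if and only if, for every $\sigma$, $E_\sigma(D_1|\boldsymbol\Delta)=-\partial_\sigma\log L(\sigma|\boldsymbol\Delta)$ is almost surely affine in $\Delta D$. Equation (10) implies this.

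Conversely, take a probability-one set on which the affine relation holds for all rational $\sigma\in I$. Pick two of its points where $\Delta D$ takes values $a_0\ne a_1$, and call their conditional transforms $L_0$ and $L_1$. With $\tau=(\Delta D-a_0)/(a_1-a_0)$,

$$\frac{\partial_\sigma L(\sigma|\boldsymbol\Delta)}{L(\sigma|\boldsymbol\Delta)}=(1-\tau)\frac{L_0'(\sigma)}{L_0(\sigma)}+\tau\frac{L_1'(\sigma)}{L_1(\sigma)}. \tag{11}$$

This holds for rational $\sigma$, hence on $I$ by continuity. Integrating from zero gives (10), with $k_1=\log(L_1/L_0)/(a_1-a_0)$.

*Point 2.* Suppose Condition R fails. I first show that $k_1$ is linear.

In case (a), log-Laplace transforms are convex, so $k_0''(\sigma)+k_1''(\sigma)\Delta D\ge0$. As $\Delta D$ is unbounded in both directions, $k_1''=0$.

In case (b), the transforms are entire functions of order at most one, and (11) extends to the complex plane. Let $\nu_0$ and $\nu_1$ be the multiplicities of some complex number as a zero of $L_0$ and $L_1$. Taking residues in (11), $(1-\tau)\nu_0+\tau\nu_1$ is almost surely an integer. Since $\tau$ is not concentrated on an arithmetic progression, $\nu_0=\nu_1$. By Hadamard's factorization theorem, the ratio of two entire functions of order at most one with the same zeros and multiplicities is the exponential of an affine function.

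In both cases, $k_1(\sigma)=-\ell\sigma$ for some $\ell$, because $k_1(0+)=0$. By (10), the Laplace transform of $D_1-\ell\Delta D$ given $\boldsymbol\Delta$ is then nonrandom. This variable is therefore independent of $\boldsymbol\Delta$, and its zero covariance with $\Delta D$ gives $\ell=\lambda$. Together with Theorem 1, this proves the first claim.

Now suppose $W=D_1-\lambda\Delta D$ is independent of $\boldsymbol\Delta$. For bounded $g$, Assumption 3 gives $E(g(U)e^{-\sigma D_1}|\boldsymbol\Delta)=E_\sigma(g(U))L(\sigma|\boldsymbol\Delta)$. Multiplying by $e^{\sigma\lambda\Delta D}$ shows that $E(g(U)e^{-\sigma W}|\boldsymbol\Delta)$ is nonrandom. By uniqueness of Laplace transforms, $(U,W)$ is independent of $\boldsymbol\Delta$. Since

$$\Delta Y=\left(\Delta Y(0)+\Delta S\times W\right)+(S_2+\lambda\Delta S)\Delta D,$$

we have $\beta=E(S_2+\lambda\Delta S)$. The identified set is thus contained in the line.

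For any real $t$, replace $U$ by $U+t(-W,-\lambda,1)^\top$, and adjust $Y_1(0)$ so that $Y_1$ is unchanged. Then $\Delta Y$ is unchanged, and (4) holds with $\theta=W$. The pair $(E(S_1),E(S_2))$ moves by $-t(1+\lambda,\lambda)$, which covers the line. **QED.**

**A correlation between $\Delta D$ and $D_1$ need not prevent identification.** Under the conditions of Point 2, $E(S_2)$ is unidentified only if $\lambda\ne0$ and the dependence is an exact linear location shift. Any nonlinearity, heteroskedasticity, or change of shape in the distribution of $D_1$ given $\Delta D$ identifies both periods' effects. So does any dependence between $D_1$ and another first-difference, given $\Delta D$.

In the location-shift case, no convex combination of $E(S_1)$ and $E(S_2)$ is identified if $\lambda\notin[-1,0]$. There, the negative weight found by ACL is a limit of the data, which no estimator can overcome.

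### 4.2 The distribution of effects

Let Condition R$_n$ be Condition R when $x(D)$ collects the monomials of degree at most $n$ in $(\Delta D,D_1)$.

**Theorem 3.** *Consider the linear model under Assumptions 1–3, and maintain that $E(e^{c\|U\|})<\infty$ for some $c>0$.*

1. *If Condition R$_n$ holds for all $n$, the joint distribution of $(\Delta Y(0),S_1,S_2)$ given $D$ is identified.*
2. *Suppose Condition R$_n$ fails for some $n$, and $E|D_1|^{2n}<\infty$. Then there are two populations satisfying these assumptions and (4), with shocks distributed as the given $D$, that have the same distribution of observables but different distributions of $U$ given the treatment path.*

**Proof**

Let $X=(1,\Delta D,D_1)^\top$. As $\alpha$ ranges over multi-indices with $|\alpha|=n$, $X^\alpha$ ranges once over the monomials of degree at most $n$ in $(\Delta D,D_1)$. Moreover,

$$(\Delta Y)^n=\sum_{|\alpha|=n}\binom n\alpha U^\alpha X^\alpha.$$

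The coefficients are square-integrable functions of $U$, so they satisfy Assumption 3. Applied to the outcome $(\Delta Y)^n$, Point 1 of Theorem 1 identifies every $E(U^\alpha|D)$. The distribution of $U$ given $D$ almost surely has an exponential moment, so its moments determine it. This proves Point 1.

For Point 2, apply Lemma 2 to these monomials, and write $m=(m_\alpha)_{|\alpha|=n}$. Let $f$ and $\varphi$ be as in the proof of Theorem 1, in dimension three. Each derivative of $f$ is bounded by a multiple of $f$. Thus, for a small $\eta>0$, the functions $f\pm\eta\sum_\alpha m_\alpha(\xi)\partial^\alpha f$ are densities bounded by $2f$.

Draw $U$ from them and normalize $Y_1$ to zero as before. With $X$ now computed from $D^*$,

$$E\left(e^{it\Delta Y}\middle|\xi,\varepsilon\right)=\varphi(tX)\Big(1\pm\eta(-it)^n\sum_\alpha m_\alpha X^\alpha\Big).$$

By (8), the observables have the same distribution under both signs. The densities of $U$ given $D^*$ are $f\pm\eta\sum_\alpha E(m_\alpha|D^*)\partial^\alpha f$. They differ with positive probability, by (8) and because the $\partial^\alpha f$ have linearly independent Fourier transforms. **QED.**

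Under Point 1, one can learn the share of units harmed by the treatment at each date. One can also learn whether $S_1=S_2$ for all units, the assumption that ACL ask users of FD regressions to defend.

### 4.3 Nonnegative treatments

**Theorem 4.** *Suppose all treatments are nonnegative.*

1. *If $\Delta D$ is unbounded above and below, Condition R$_1$ holds.*
2. *Suppose $\Delta D$ has infinite support, and $\mathcal T$ contains a third date $t$ such that $D_1-D_t$ is almost surely unbounded above given $\Delta D$. Then Condition R$_n$ holds for all $n$.*
3. *For any $\mathcal T$, including $\{1,2\}$, the distributions on $[0,\infty)^{\mathcal T}$ that satisfy Condition R for every $x$ contain a dense $G_\delta$ set for the total variation distance.*

**Proof**

*Point 1.* We have $E_\sigma(D_1|\boldsymbol\Delta)\ge\max(0,-\Delta D)$. An affine function of $\Delta D$ with this property would need a slope both nonnegative and at most $-1$.

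*Point 2.* Let $\pi(a,v)$ be a nonzero polynomial. For all but finitely many $a$, $\pi(a,\cdot)$ is not the zero polynomial. It then has a constant strict sign above some threshold $\rho(a)$, which can be chosen measurable. Consider the event that $\Delta D$ is such a value and $D_1-D_t>\rho(\Delta D)$. It is determined by $\boldsymbol\Delta$ and has positive probability. On it, $D_1>\rho(\Delta D)$, so $E_\sigma(\pi(\Delta D,D_1)|\boldsymbol\Delta)\ne0$.

*Point 3.* Condition R passes to subspaces of polynomials, so it suffices to consider, for each $n$, all monomials of degree at most $n$. The entries of $M_q(\sigma)$ are expectations of bounded functions. Hence the set where Condition R holds is open.

Let $P^*$ be the distribution under which $(D_t-D_1)_{t\ne1}$ is uniform on the unit cube and $D_1=e^{\Delta D}$. Under $P^*$, $D$ is a function of $\boldsymbol\Delta$, and no nonzero polynomial in $D$ vanishes almost surely, because the exponential is not algebraic. So $P^*$ satisfies Condition R for some $(q,\sigma)$.

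For any $P$, $\det M_q(\sigma)$ under $(1-u)P+uP^*$ is a polynomial in $u$ that is nonzero at $u=1$. It is therefore nonzero for all small $u>0$, so the set is dense. Baire's theorem concludes. **QED.**

Any three-date treatment with a positive density on the positive orthant satisfies Point 2. Under Assumptions 1–3, polynomial effects of $(D_1,D_2)$ are then identified without knowing their degree. This does not amount to completeness: such a density can be chosen so that $E(\sin D_1|\boldsymbol\Delta)=0$.

## 5 Estimators

### 5.1 A weighted IV regression

In the linear model, regress $\Delta Y$ on an intercept, $\Delta D$, and $D_1$. Use functions of $\boldsymbol\Delta$ as instruments and $e^{-\sigma D_1}$ as weights. If $M_q(\sigma)$ is invertible, (9) shows that the coefficient on $\Delta D$ estimates

$$E_\sigma(S_2)=\frac{E\left(e^{-\sigma D_1}S_2\right)}{E\left(e^{-\sigma D_1}\right)},$$

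a convex combination of period-two effects with known weights. The coefficient on $D_1$ estimates $E_\sigma(\Delta S)$.

### 5.2 Unweighted average effects

The rank condition may hold at some $\sigma>0$ but fail at $\sigma=0$. One might then expect $E(U)$ to require an extrapolation, and so a slow rate of convergence. It does not.

Suppose $E(e^{c|D_1|})<\infty$ for some $c>0$. For $q\in\mathcal Q^J$, let

$$h(\sigma)=\det M_q(\sigma),\qquad z(\sigma)=\operatorname{adj}(M_q(\sigma))\,E\left[e^{-\sigma D_1}q(\boldsymbol\Delta)\Delta Y\right].$$

Their Taylor coefficients at zero, $h_k$ and $z_k$, are polynomials in the moments $E(qx^\top D_1^i)$ and $E(q\,\Delta Y D_1^i)$ for $i\le k$. Let $\hat h_k$ and $\hat z_k$ use sample moments instead.

List all pairs $(q,k)$ where $k\ge0$ and the entries of $q$ are indicators of bounded boxes with rational corners. Order the list so that $(q,k)$ comes before $(q,k+1)$.

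**Step 1:** Among the first $G$ pairs, select the first with $|\hat h_k|>G^{-1/4}$, and call it $(q,r)$. If there is none, set $\hat U=0$ and stop.

**Step 2:** Solve the triangular system $\hat z_{r+j}=\sum_{i=0}^j\hat h_{r+j-i}\hat b_i$ for $j=0,\dots,p$.

**Step 3:** Set $\hat U^\top=\sum_{j=0}^p\hat b_j^\top N^j$.

**Theorem 5.** *Suppose Assumptions 1–3 and Condition R hold, $E(e^{c|D_1|})<\infty$ for some $c>0$, and $E\|U\|^4<\infty$. Then $\sqrt G(\hat U-E(U))$ converges in distribution to a centered normal vector.*

**Proof**

A locally integrable function of $\boldsymbol\Delta$ that is orthogonal to the indicators of all rational boxes is zero almost surely. Hence Condition R holds for some listed $q$. The functions $h$, $z$, $\bar U$ and $b$ are now analytic on an open interval containing $0$ and $I$. So some listed pair has $h_k\ne0$. Let $(q,r)$ be the first one. By the ordering, $h_0=\dots=h_{r-1}=0$ for this $q$.

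By (5), $z=hb$ on $I$, and by analyticity also near zero. Let $b_i$ be the Taylor coefficients of $b$. Matching coefficients gives $z_{r+j}=\sum_{i\le j}h_{r+j-i}b_i$. Equation (6) at zero gives $E(U)^\top=\sum_{j\le p}b_j^\top N^j$. As $h_r\ne0$, Steps 2 and 3 at $(q,r)$ define a function of finitely many sample means that is smooth at the population means, where it equals $E(U)$. The averaged variables have finite variances.

Only finitely many pairs precede $(q,r)$, and for each of them $\hat h_k=O_P(G^{-1/2})$. Since $\hat h_r$ converges to $h_r\neq0$, Step 1 selects $(q,r)$ with probability tending to one. The central limit theorem and the delta method conclude. **QED.**

This result is pointwise in the data distribution. Close to the cases where Condition R fails, instruments are weak and the normal approximation may be poor. Step 1 only serves to show that no prior knowledge of $q$ is needed. In practice, one would choose a few instruments and inspect their first stage.

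### 5.3 Placebo tests

Suppose Assumption 3 also applies to a predetermined covariate. Then that covariate is uncorrelated with the first-differences under every weighting, so balancing checks can be repeated at several values of $\sigma$. The baseline treatment does not have to pass them. In addition, (5) is overidentified at a given $\sigma$ when there are more than $J$ instruments.

## 6 A numerical example

In the data of Acemoglu et al. (2016), ACL report weights of $1.3$ and $-0.3$ on the two periods' effects, which corresponds to $\lambda=0.3$. I have not reanalyzed those data. The following artificial population has the same $\lambda$.

Let $\Delta D$ be uniform on $\{-1,0,1\}$, let $\theta$ and $\zeta$ be standard normal, and let the three be independent. Set

$$D_1=\theta+(0.3+\zeta)\Delta D,\qquad \Delta Y(0)=10\theta,\qquad S_1=5,\qquad S_2=1.$$

Then (4) holds, and every effect is positive.

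**Unweighted regressions fail.** The FD coefficient is $1.3-0.3\times5=-0.2$. The linear projection of $\theta$ on $(1,\Delta D,D_1)$ is $0.6(D_1-0.3\Delta D)$, so controlling linearly for $D_1$ gives $1-10\times0.18=-0.8$. Instrumenting $D_1$ by functions of $\Delta D$ is not possible either, as $E(D_1|\Delta D)=0.3\Delta D$ is linear.

**The weighted IV regression succeeds.** For any $\sigma>0$,

$$E_\sigma(D_1|\Delta D)=0.3\Delta D-\sigma\left(1+(\Delta D)^2\right),$$

$$E_\sigma(\Delta Y|\Delta D)=-10\sigma+\Delta D-4E_\sigma(D_1|\Delta D).$$

Instrumenting $D_1$ by $(\Delta D)^2$ therefore returns $S_2=1$ and $\Delta S=-4$.

## 7 Conclusion

In polynomial random-coefficient models, first-differences that stay random under exponential weighting can identify effects that vary across units and over time, even with two periods. Whether they are guaranteed to do so can be read from the treatments alone, by checking whether some weighted IV regression has full rank.

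## References

Acemoglu, D., D. Autor, D. Dorn, G. Hanson, and B. Price (2016). Import competition and the great US employment sag of the 2000s. *Journal of Labor Economics* 34(S1).

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79(3).

Argañaraz, F., C. de Chaisemartin, and Z. Lei (2024). Randomly assigned first-differences? arXiv:2411.03208.

Ben-Moshe, D., X. D'Haultfœuille, and A. Lewbel (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. *Journal of Econometrics* 200(2).

Botosaru, I. and J. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

D'Haultfœuille, X., S. Hoderlein, and Y. Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics* 240(2).

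Florens, J.-P., J. Heckman, C. Meghir, and E. Vytlacil (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica* 76(5).

Gao, W. and R. Wang (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80(5).

Heckman, J. and E. Vytlacil (1998). Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources* 33(4).

Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30(1).

Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85(2).

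Masten, M. and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. *Review of Economics and Statistics* 98(5).

Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105(4).

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18(4).

Tsyawo, E. (2021). Feasible IV regression without excluded instruments. arXiv:2103.09621.

Wooldridge, J. (1997). On two stage least squares estimation of the average treatment effect in a random coefficient model. *Economics Letters* 56(2).
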